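\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\centerline{\bf Borel parametrizations of measures continuous in variation}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Probability measures $\mu$ on a Polish space can be represented as the laws of mappings $\xi_\mu$ on $[0,1]$ that are jointly Borel and converge almost everywhere when the measures converge weakly. We ask for which families a jointly Borel representation can be made continuous in variation: $\xi_\nu$ should coincide with $\xi_\mu$ with high probability when $\nu$ is close to $\mu$ in variation. For arbitrary families we show that, on compact sets of nearly full measure, every Borel representation is no better than one built step by step from conditional measures, up to an absolute factor and an arbitrarily small error. For families on which the Hellinger and variation distances are comparable we obtain necessary and sufficient conditions without exceptional sets. In particular, a Borel family of Gaussian measures has the required representation precisely when equivalence of measures on it is essentially countable.

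\section{Introduction}

Let $\mathcal{P}(X)$ be the space of Borel probability measures on a Polish space $X$ and let $\lambda$ be Lebesgue measure on $[0,1]$. Recall that a parametrization of a set $M\subset\mathcal{P}(X)$ assigns to each $\mu\in M$ a mapping $\xi_\mu\colon[0,1]\to X$ with
$$
\lambda\circ\xi_\mu^{-1}=\mu .
$$
We call it Borel if $\xi_\mu(t)$ is Borel measurable in $(\mu,t)$. Extending Skorohod's theorem \cite{Sk}, Blackwell and Dubins \cite{BD} and Fernique \cite{F} found a parametrization of $\mathcal{P}(X)$ that turns weak convergence into convergence almost everywhere. Bogachev and Malofeev \cite[Theorem~6.1]{BM} proved that such a Skorohod parametrization can be taken Borel. They also proved that optimal Kantorovich plans for a lower semicontinuous cost can be chosen as Borel functions of the marginals \cite[Theorem~4.2]{BM}; for the case of Borel costs see Toneian \cite{T}.

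It is natural to compare these two results, because a parametrization supplies a plan for all pairs of marginals at once, namely the law of $(\xi_\mu,\xi_\nu)$. If the cost is a bounded metric defining the topology, then for a Skorohod parametrization and a fixed $\mu$ the cost of this plan tends to zero together with the optimal cost. The simplest lower semicontinuous metric of a different kind is the indicator of the set $\{x\ne y\}$. For this cost the optimal value and the cost of our plan are
$$
d(\mu,\nu)=\tfrac12\|\mu-\nu\|\quad\hbox{and}\quad D_\xi(\mu,\nu)=\lambda(\xi_\mu\ne\xi_\nu).
$$
We say that $\xi$ is {\it continuous in variation} if $D_\xi(\mu_i,\mu)\to0$ whenever $\mu_i,\mu\in M$ and $d(\mu_i,\mu)\to0$. Our question is: which Borel sets $M$ have a Borel parametrization continuous in variation?

The closest earlier results concern dominated families. Kleinberg and Tardos \cite{KT} obtained $D_\xi\le2d$ for finite $X$. Angel and Spinka \cite{AS} and Li and Anantharam \cite{LA}, the latter using the construction of \cite{LE}, obtained the same bound for all measures absolutely continuous with respect to a fixed $\sigma$-finite measure. Domination is also assumed in the application to replicable algorithms in \cite{KKMV}. Li and Anantharam further treat measures with supports of bounded cardinality, and they remove domination altogether at the price of a nonstandard probability space, with no measurability in $\mu$. Berti, Pratelli and Rigo \cite{BPR} consider nonseparable metrics, but represent one sequence of measures at a time. We know of no published criterion for the existence of a Borel parametrization continuous in variation.

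Our first result (Theorem~\ref{t-seq}) applies to all families. One can generate a random binary sequence block by block from the conditional measures of the blocks. We show that every Borel parametrization, after a set of small measure is removed from $M$, is matched up to an absolute factor and a small error by a Skorohod parametrization of this special form. So, in the sense of Luzin's theorem, the question reduces to comparing $d$ with an explicit bicausal transportation cost.

Our second result (Theorem~\ref{t-main}) has no exceptional sets. Suppose that the Hellinger distance on $M$ is at most a constant multiple of $d$. Then a Borel parametrization continuous in variation exists if and only if dominating measures can be selected in a Borel and locally constant way. An equivalent condition is that $M$ splits into countably many Borel pieces with gaps in their sets of distances. In particular, we get a complete answer for Gaussian measures with arbitrary means and covariances (Theorem~\ref{t-gauss}): the parametrization exists precisely when equivalence of measures on $M$ is essentially countable.

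The reason behind both results is that a Borel parametrization has to treat perturbations at widely separated scales independently. Then $m$ perturbations of size $\delta$ cost about $m\delta$, although they move the measure only by about $\delta\sqrt m$. The last fact goes back to Kakutani \cite{Kak}, whose product measures were used by Kechris and Sofronidis \cite{KS} to show that equivalence of measures cannot be classified by countable structures. We find the perturbations inside a given family by means of the dichotomy of Kechris, Solecki and Todorcevic \cite{KST}. The link between gaps and essential countability is an analog of Greb\'{\i}k's theorem \cite{G} on actions of Polish groups.

Section~3 deals with conditional measures and arbitrary families. The criteria are stated in Section~4 and proved in Section~5. Section~6 is devoted to Gaussian measures and to a consequence for lower semicontinuous metric costs.

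\section{Notation and terminology}

The space $\mathcal{P}(X)$ carries the weak topology, and the words ``Borel'' and ``compact'' refer to this topology. The symbol $\|\cdot\|$ denotes the variation norm. If $\mu$ and $\nu$ have densities $p$ and $q$ with respect to some measure $m$, we set
$$
H(\mu,\nu)^2=\int(\sqrt p-\sqrt q)^2\,dm,\qquad
\Delta(\mu,\nu)=\int\frac{(p-q)^2}{p+q}\,dm,
$$
where $0/0=0$. The function $H$ is the Hellinger metric, and
\begin{equation}\label{e-comp}
d^2\le H^2\le\Delta\le2H^2,\qquad H^2\le 2d.
\end{equation}

Every Polish space has a Borel injection into $\{0,1\}^\infty$, and such an injection has a Borel left inverse. All properties of families of measures considered in Section~4 are preserved by this transfer. Hence in Sections~3 and~5 we assume that $X=\{0,1\}^\infty$.

A finite binary word $w$ of length $|w|$ is identified with the cylinder that it defines. The conditional measure $\mu^w$ is the normalized restriction of $\mu$ to $w$; if $\mu(w)=0$, it is the uniform measure on $w$. Let $\mathcal{F}_n$ be the algebra generated by the words of length $n$. We write $d_n$, $H_n$, $\Delta_n$ for the corresponding quantities computed for the restrictions of measures to $\mathcal{F}_n$. These functions are continuous on $\mathcal{P}(X)^2$ and increase to $d$, $H$, $\Delta$ by Jensen's inequality and martingale convergence. In particular, $d$, $H$ and $\Delta$ are lower semicontinuous.

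Let $L^0$ be the Polish space of classes of measurable mappings $[0,1]\to X$ with convergence in measure. For a Borel parametrization $\xi$, Fubini's theorem shows that the mapping $\mu\mapsto\xi_\mu\in L^0$ and the function $D_\xi$ are Borel. Always $d\le D_\xi$.

We need the following known result on dominated families (see \cite[Proposition~4]{AS}, \cite[Theorem~3]{LA}).

\vskip .1in
{\bf Theorem A.}
{\it Let $m$ be a $\sigma$-finite Borel measure on a Polish space $U$ and let $f_z(u)$ be probability densities with respect to $m$, jointly measurable in $(z,u)$. There are mappings $\zeta_z\colon[0,1]\to U$, jointly measurable in $(z,t)$, with laws $f_z\cdot m$, such that
$$
\lambda(\zeta_z\ne\zeta_{z'})\le\|f_z-f_{z'}\|_{L^1(m)} .
$$}

Let us recall the construction, since it shows the measurability. Realize on $[0,1]$ a Poisson process of points $(u,s,\tau)\in U\times(0,\infty)^2$ with intensity $m(du)\,ds\,d\tau$, the points being enumerated by Borel functions. Among the points with $s\le f_z(u)$ take the one with the least $\tau$, and let $\zeta_z$ be its first coordinate (or a fixed element if there is no unique such point). The same point is selected for $z$ and $z'$ with probability $\int\min(f_z,f_{z'})\,dm\big/\int\max(f_z,f_{z'})\,dm$.

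\section{Conditional measures and sequential parametrizations}

Fix a sequence $\mathbf{n}$ of integers $0=n_0<n_1<\cdots$. Let $W_k$ be the set of words of length $n_k$. The children of $w\in W_k$ are its extensions in $W_{k+1}$. Given $\mu$ and $\nu$, put
$$
v(w)=d_{n_{k+1}}(\mu^w,\nu^w),\quad w\in W_k .
$$
Let $\pi$ equal $1$ at the empty word and let $\pi(w')=\pi(w)\min(\mu^w(w'),\nu^w(w'))$ for each child $w'$ of $w$. Then $\pi(w)\le\mu(w)$, and the sum of $\pi$ over the children of $w$ equals $\pi(w)(1-v(w))$. Set
\begin{equation}\label{e-K}
K_{\mathbf n}(\mu,\nu)=1-\lim_{k\to\infty}\sum_{w\in W_k}\pi(w)
=\sum_{k=0}^\infty\sum_{w\in W_k}\pi(w)v(w).
\end{equation}
This is the adapted variation distance, that is, the value of the Kantorovich problem for our cost over plans that are bicausal with respect to the blocks (see \cite{BBLZ}, \cite{EP} for these notions). We use only formula (\ref{e-K}).

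The {\it sequential parametrization} $\eta=\eta^{\mathbf n}$ of $\mathcal{P}(X)$ is defined as follows; compare the sequential construction in \cite{LA}. To each word $w\in\bigcup_kW_k$ attach an independent copy of the construction of Theorem~A, with the counting measure on the set of its children. Start from the empty word and pass from $w$ to the child selected for the distribution $\mu^w$. The resulting sequence is $\eta_\mu$.

\begin{proposition}\label{p-seq}
The mappings $\eta_\mu$ form a Borel Skorohod parametrization of $\mathcal{P}(X)$, and $K_{\mathbf n}\le D_\eta\le2K_{\mathbf n}$.
\end{proposition}
\begin{proof}
Clearly, $\eta$ is Borel and $\eta_\mu$ has law $\mu$. In each selection, almost surely only finitely many Poisson points with $s\le1$ precede the selected one, and no point lies on the graph of the density. So the selection is almost surely unchanged by sufficiently small changes of the density. If $\mu_i\to\mu$ weakly, then $\mu_i^w\to\mu^w$ whenever $\mu(w)>0$. Hence $\eta_{\mu_i}\to\eta_\mu$ almost everywhere.

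The probability that both $\eta_\mu$ and $\eta_\nu$ begin with $w$ is at most $\pi(w)$. Given this event, they choose different children with probability at most $2v(w)$. Both bounds now follow from (\ref{e-K}).
\end{proof}

Now let $\xi$ be any Borel parametrization of a Borel set $M$. For a Borel set $A\subset[0,1]$ we put
$$
\mu_A=\lambda|_A\circ\xi_\mu^{-1},\qquad g_{A,\mu}=\frac{d\mu_A}{d\mu}\in[0,1],
$$
$$
E_A(\mu)=\int g_{A,\mu}^2\,d\mu,\qquad
E_{A,n}(\mu)=\sum_{|w|=n}\frac{\mu_A(w)^2}{\mu(w)} .
$$
Thus $g_{A,\mu}(x)$ is the value at $A$ of the conditional measure of $\lambda$ on the level set $\xi_\mu^{-1}(x)$. Let $\mathcal{A}$ be the countable family of finite unions of intervals with rational endpoints, and let
$$
J(\mu)=\bigl(\xi_\mu,(E_A(\mu))_{A\in\mathcal{A}}\bigr)\in L^0\times[0,1]^{\mathcal{A}} .
$$
The second component of $J$ will let us use the familiar principle that weak convergence and convergence of $L^2$-norms together give strong convergence.

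\begin{lemma}\label{l-energy}
{\rm(i)} The functions $E_{A,n}$ increase to $E_A$, the mapping $J$ is Borel, $|E_A-E_B|\le2\lambda(A\bigtriangleup B)$, and
\begin{equation}\label{e-energy}
\Bigl\|\mu_A-\sum_{|w|=n}\mu_A(w)\mu^w\Bigr\|^2\le E_A(\mu)-E_{A,n}(\mu).
\end{equation}

{\rm(ii)} If $J(\nu_i)\to J(\nu)$, then for every Borel set $A\subset[0,1]$ and every continuous function $u$ on $X$ we have
$$
\limsup_{i\to\infty}\|(\nu_i)_A-u\cdot\nu_i\|\le\|g_{A,\nu}-u\|_{L^2(\nu)} .
$$
\end{lemma}
\begin{proof}
(i) Let $g_n$ be the conditional expectation of $g_{A,\mu}$ with respect to $\mathcal{F}_n$ and $\mu$. The sum in (\ref{e-energy}) is $g_n\cdot\mu$, and $E_{A,n}(\mu)=\int g_n^2\,d\mu$. This gives the convergence and (\ref{e-energy}). The functions $E_{A,n}$ are Borel, hence so is $J$. Finally, $|E_A(\mu)-E_B(\mu)|\le2\|\mu_A-\mu_B\|\le2\lambda(A\bigtriangleup B)$.

(ii) By (i) we have $E_A(\nu_i)\to E_A(\nu)$ for all Borel $A$. Therefore,
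$$
\int(g_{A,\nu_i}-u)^2\,d\nu_i=E_A(\nu_i)-2\int_Au(\xi_{\nu_i})\,d\lambda+\int_0^1u(\xi_{\nu_i})^2\,d\lambda
$$
converges to the same expression for $\nu$. It remains to apply the Cauchy inequality.
\end{proof}

\begin{theorem}\label{t-seq}
Let $\xi$ be a Borel parametrization of a Borel set $M\subset\mathcal{P}(X)$, let $P$ be a Borel probability measure on $M$, and let $\varepsilon>0$. Then there are a compact set $Q\subset M$ with $P(Q)>1-\varepsilon$ and a sequence $\mathbf n$ such that for all $\mu,\nu\in Q$ and all integers $j\ge0$
\begin{equation}\label{e-seq}
K_{\mathbf n}(\mu,\nu)\le12D_\xi(\mu,\nu)+4j\,d(\mu,\nu)+2^{-j}\varepsilon .
\end{equation}
In particular, the sequential parametrization satisfies $D_\eta\le24D_\xi+2\varepsilon$ on $Q\times Q$.
\end{theorem}
\begin{proof}
By Luzin's theorem there is a compact set $Q$ with $P(Q)>1-\varepsilon$ on which $J$ is continuous. Equip the classes of Borel sets in $[0,1]$ with the metric $\lambda(A\bigtriangleup B)$. Then $E_A(\mu)$ and $E_{A,n}(\mu)$ are jointly continuous in $A$ and $\mu\in Q$.

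Let $\varepsilon_k=2^{-k-2}\varepsilon$ and suppose that $n_k$ has been chosen. Denote by $A_k(\mu,\nu)$ the set on which the first $n_k$ digits of $\xi_\mu$ and $\xi_\nu$ agree. It depends continuously on $(\mu,\nu)\in Q^2$, so these sets form a compact family. By Dini's theorem and (\ref{e-energy}), there is $n_{k+1}>n_k$ such that
\begin{equation}\label{e-ind}
\Bigl\|\mu_A-\sum_{w\in W_{k+1}}\mu_A(w)\mu^w\Bigr\|\le\varepsilon_k
\end{equation}
for all $A$ in this family and all $\mu\in Q$. This defines $\mathbf n$.

Fix $\mu,\nu\in Q$ and write $D=D_\xi(\mu,\nu)$, $A_k=A_k(\mu,\nu)$, $r_k=\lambda(A_k\backslash A_{k+2})$. Then $\sum_kr_k\le2D$. Let $\alpha=\mu_{\{\xi_\mu=\xi_\nu\}}$ and
$$
S_k=\sum_{w\in W_k}\alpha(w)v(w).
$$
We have $S_0\le d(\mu,\nu)\le D$. Let us show that
\begin{equation}\label{e-S}
S_{k+1}\le2r_k+\varepsilon_k,\qquad S_{k+1}\le2d(\mu,\nu).
\end{equation}
Take $A=A_k$. In the next formula the sums are over $W_{k+1}$ and the norms are those of restrictions to $\mathcal{F}_{n_{k+2}}$. On this algebra $\|\mu_A-\nu_A\|\le2r_k$, so (\ref{e-ind}) gives
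\begin{align*}
2\sum\mu_A(w)v(w)&\le\Bigl\|\sum\mu_A(w)\mu^w-\sum\nu_A(w)\nu^w\Bigr\|+\sum|\mu_A(w)-\nu_A(w)|\\
&\le(2r_k+2\varepsilon_k)+2r_k .
\end{align*}
Since $\alpha\le\mu_A$, the first bound follows. The second follows from the first line of the same formula with $A=[0,1]$.

Call a word $w\in\bigcup_kW_k$ bad if $\alpha(w)<\mu(w)/2$. The minimal bad words are disjoint cylinders, and each satisfies $\mu(w)\le2(\mu-\alpha)(w)$. Hence their total $\mu$-measure is at most $2D$. A word $w$ and all its extensions together contribute at most $\pi(w)\le\mu(w)$ to the series in (\ref{e-K}). For a word that is not bad we have $\pi(w)\le2\alpha(w)$. Using the second bound in (\ref{e-S}) for $k<j$ and the first for $k\ge j$, we obtain
$$
K_{\mathbf n}(\mu,\nu)\le2D+2\sum_{k\ge0}S_k
\le2D+2\bigl(D+2j\,d(\mu,\nu)+4D+2^{-j-1}\varepsilon\bigr),
$$
which is (\ref{e-seq}).
\end{proof}

\begin{corollary}\label{c-seq}
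For a Borel probability measure $P$ on $\mathcal{P}(X)$ the following conditions are equivalent.

{\rm(i)} There are Borel sets of $P$-measure arbitrarily close to $1$ that have Borel parametrizations continuous in variation.

{\rm(ii)} There are compact sets of $P$-measure arbitrarily close to $1$ on each of which, for some $\mathbf n$, convergence in variation implies convergence with respect to $K_{\mathbf n}$.

{\rm(iii)} There are compact sets of $P$-measure arbitrarily close to $1$ on each of which some Borel Skorohod parametrization of $\mathcal{P}(X)$ is continuous in variation.
\end{corollary}
\begin{proof}
To get (ii) from (i), apply (\ref{e-seq}), first passing to the limit along the sequence of measures and then letting $j\to\infty$. Proposition~\ref{p-seq} gives (iii) from (ii), and (iii) obviously implies (i).
\end{proof}

\section{Criteria for continuity in variation}

We now pass to results in which no part of the family is discarded. Let $X$ be a Polish space and let $M\subset\mathcal{P}(X)$ be a Borel set.

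We call $M$ {\it regular} if $H\le Cd$ on $M\times M$ for some number $C$. We shall see in Section~6 that every family of Gaussian measures is regular.

A set of measures has a {\it gap at} $\delta>0$ if it contains no pair with
$$
\delta<d(\mu,\nu)\le10\delta .
$$
We call $M$ {\it lacunary} if for every $\varepsilon>0$ it is a countable union of Borel sets each of which has a gap at some $\delta<\varepsilon$, depending on the set.

We call $M$ {\it locally dominated} if there are Borel functions $\varphi_n\colon M\to[0,1]$, continuous with respect to $d$, and Borel mappings $\sigma_n\colon M\to\mathcal{P}(X)$ such that $\sigma_n$ is constant in some $d$-neighborhood of each point of $\{\varphi_n>0\}$ and
$$
\mu\ll m_\mu:=\sum_{n=1}^\infty2^{-n}\varphi_n(\mu)\sigma_n(\mu)\quad\forall\,\mu\in M .
$$

\begin{theorem}\label{t-main}
For a regular Borel set $M\subset\mathcal{P}(X)$ the following conditions are equivalent{\rm:}

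{\rm(i)} $M$ has a Borel parametrization continuous in variation{\rm;}

{\rm(ii)} $M$ is lacunary{\rm;}

{\rm(iii)} $M$ is locally dominated.

The implications {\rm(ii)}$\Rightarrow${\rm(iii)}$\Rightarrow${\rm(i)} hold for all Borel sets $M$.
\end{theorem}

Suppose next that any two measures in $M$ are either equivalent or mutually singular. We say that equivalence on $M$ is {\it essentially countable} if there is a Borel mapping $F\colon M\to\{0,1\}^\infty$ that takes at most countably many values on each equivalence class and never takes the same value at mutually singular measures. By a lemma of Kechris (see \cite[\S7.6]{Kan}), this agrees with the usual definition by Borel reducibility to a Borel equivalence relation with countable classes. We use only the form with $F$.

\begin{theorem}\label{t-count}
Let $M$ be a regular Borel set in which any two measures are equivalent or mutually singular. Then $M$ has a Borel parametrization continuous in variation if and only if equivalence on $M$ is essentially countable.
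\end{theorem}

\section{Auxiliary results and proofs}

Let $Y=\{0,1\}^\infty$, regarded as a group with addition modulo $2$, and let $\Gamma$ be the subgroup of finitely supported sequences. Fix words $s_k$ with $|s_k|=k$, $k\ge0$, such that every word is an initial segment of some $s_k$. The graph $G_0$ on $Y$ joins $s_k0z$ with $s_k1z$ for all $k$ and $z\in Y$. Its connected components are the cosets of $\Gamma$, and every nonmeager Borel set contains both ends of some edge. These facts and the next theorem can be found in \cite[\S6]{KST}.

\vskip .1in
{\bf Theorem B.}
{\it Let $G$ be a Borel graph on a Borel set $N$ in a Polish space. Then either $N$ is a countable union of Borel sets containing no edges of $G$, or there is a continuous mapping $\phi\colon Y\to N$ taking edges of $G_0$ to edges of $G$.}
\vskip .1in

We also use several classical facts. For (a) see \cite[28.5]{Kech}, for (b) \cite[18.10, 35.13]{Kech}, for (c) \cite[18.18]{Kech}, and for (d) \cite{HKL} together with \cite[13.1]{Kech}.

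\vskip .1in
{\bf Theorem C.}
{\it Let $N$ be a Borel set in a Polish space and let $E$ be a Polish space.

{\rm(a)} If $N$ is the union of a sequence of sets $C_n$ with Souslin complements, then it is a disjoint union of Borel sets $B_n\subset C_n$.

{\rm(b)} A Souslin set in $N\times E$ with countable sections in $E$ is covered by the graphs of countably many Borel mappings $N\to E$.

{\rm(c)} A Borel set in $N\times E$ with nonempty compact sections in $E$ contains the graph of a Borel mapping $N\to E$.

{\rm(d)} The classes of an equivalence relation that is closed in $N\times N$ are the nonempty level sets of a Borel mapping $N\to Y$.}
\vskip .1in

\begin{lemma}\label{l-chain}
For all $\mu,\nu\in\mathcal{P}(X)$ and all $n$ we have
\begin{align}
H(\mu,\nu)^2&=H_n(\mu,\nu)^2+\sum_{|w|=n}\sqrt{\mu(w)\nu(w)}\,H(\mu^w,\nu^w)^2,\label{e-H}\\
\Delta(\mu,\nu)&\le\Delta_n(\mu,\nu)+8\sum_{|w|=n}\min(\mu(w),\nu(w))\,H(\mu^w,\nu^w)^2.\label{e-D}
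\end{align}
\end{lemma}
\begin{proof}
Equality (\ref{e-H}) follows from the formula $H^2=2-2\int\sqrt{pq}\,dm$. Let $f=d\mu/d(\mu+\nu)$ and let $f_n$ be its conditional expectation with respect to $\mathcal{F}_n$ and $\mu+\nu$. Since $\Delta=\int(2f-1)^2\,d(\mu+\nu)$, we have
$$
\Delta-\Delta_n=4\int(f-f_n)^2\,d(\mu+\nu).
$$
Take a word $w$ of length $n$ with $a=\mu(w)>0$ and $b=\nu(w)>0$; the other words contribute nothing. If $p$ and $q$ are the densities of $\mu^w$ and $\nu^w$ with respect to a measure $m$, then the integral over $w$ equals
$$
\frac{a^2b^2}{(a+b)^2}\int\frac{(p-q)^2}{ap+bq}\,dm\le\min(a,b)\,\Delta(\mu^w,\nu^w).
$$
Now apply (\ref{e-comp}).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l-gap}
Let $N\subset\mathcal{P}(X)$ be a Borel set on which $H\le Cd$, where $C\ge1$, and put $\beta=(3C)^{-2}$. Suppose that $\xi$ is a Borel parametrization of $N$ and $r\in(0,1]$ is such that $D_\xi(\mu,\nu)\le\beta$ whenever $d(\mu,\nu)\le r$. If $0<\delta\le r^2/(6000C^2)$, then $N$ is a countable union of Borel sets with a gap at $\delta$.
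\end{lemma}
\begin{proof}
Suppose not. By Theorem~B there is a continuous mapping $\phi\colon Y\to N$ such that $\delta<d(\phi(z),\phi(z'))\le10\delta$ for all edges $(z,z')$ of $G_0$. The countably many mappings
$$
z\mapsto J(\phi(z)),\quad z\mapsto H(\phi(z+e),\phi(z)),\quad z\mapsto D_\xi(\phi(z+e),\phi(z)),\qquad e\in\Gamma,
$$
are Borel. Hence their restrictions to some dense $G_\delta$-set $Z$ are continuous. We can take $Z$ invariant under $\Gamma$. Call a pair of measures admissible if it has the form $(\phi(z+e),\phi(z))$ with $z\in Z$, $e\in\Gamma$.

Let $(\mu,\nu)=(\phi(z+e),\phi(z))$ be an admissible pair with $D_\xi(\mu,\nu)\le\beta$. For each $i$ choose a word $s_k$ extending the first $i$ digits of $z$ and a point $z_i\in Z$ beginning with $s_k0$. Changing the digit following $s_k$ we get a point $z_i'\in Z$ adjacent to $z_i$. Both $z_i$ and $z_i'$ tend to $z$. Put
$$
\mu_i=\phi(z_i+e),\qquad\nu_i=\phi(z_i),\qquad\tau_i=\phi(z_i').
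$$
The pairs $(\mu_i,\tau_i)$ are admissible, and $\delta<d(\nu_i,\tau_i)\le10\delta$. By the choice of $Z$ we have $J(\mu_i)\to J(\mu)$, both $J(\nu_i)$ and $J(\tau_i)$ tend to $J(\nu)$, and
\begin{equation}\label{e-conv}
H(\mu_i,\nu_i)\to H(\mu,\nu),\qquad D_\xi(\mu_i,\nu_i)\to D_\xi(\mu,\nu).
\end{equation}
We claim that
\begin{align}
\limsup_{i\to\infty}\Delta(\mu_i,\tau_i)&\le\Delta(\mu,\nu)+1600C^2\delta^2,\label{e-up}\\
\liminf_{i\to\infty}D_\xi(\mu_i,\tau_i)&\ge D_\xi(\mu,\nu)+\delta/2.\label{e-down}
\end{align}

Fix $n$. By (\ref{e-D}) and the triangle inequality for $H$,
$$
\Delta(\mu_i,\tau_i)\le\Delta_n(\mu_i,\tau_i)
+16\sum_{|w|=n}\min(\mu_i(w),\tau_i(w))\bigl[H(\mu_i^w,\nu_i^w)^2+H(\nu_i^w,\tau_i^w)^2\bigr].
$$
Since $\tau_i(w)-\nu_i(w)\to0$, the minimum is at most $\sqrt{\mu_i(w)\nu_i(w)}+o(1)$ and also at most $\sqrt{\nu_i(w)\tau_i(w)}+o(1)$. By (\ref{e-H}), (\ref{e-conv}) and the bound $H(\nu_i,\tau_i)\le10C\delta$, the left-hand side of (\ref{e-up}) does not exceed
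$$
\Delta_n(\mu,\nu)+16\bigl[H(\mu,\nu)^2-H_n(\mu,\nu)^2\bigr]+1600C^2\delta^2 .
$$
Letting $n\to\infty$ we obtain (\ref{e-up}).

To prove (\ref{e-down}), consider the sets
$$
A=\{\xi_\mu=\xi_\nu\},\qquad A_i=\{\xi_{\mu_i}=\xi_{\nu_i}\},\qquad A_i'=\{\xi_{\mu_i}=\xi_{\tau_i}\}.
$$
Convergence in measure yields $\lambda(A_i\backslash A)\to0$ and $\lambda(A_i'\backslash A)\to0$. By (\ref{e-conv}) we have $\lambda(A_i)\to\lambda(A)$, so $\lambda(A\backslash A_i)\to0$ as well. On $A_i\cap A_i'$ the mappings $\xi_{\nu_i}$ and $\xi_{\tau_i}$ coincide. Therefore,
\begin{equation}\label{e-agree}
\lambda(A_i')\le\lambda(A\cap\{\xi_{\nu_i}=\xi_{\tau_i}\})+o(1)
\le\lambda(A)-\tfrac12\|(\nu_i)_A-(\tau_i)_A\|+o(1).
\end{equation}
Let $0<\theta\le\beta$. Take a continuous function $u\colon X\to[0,1]$ with $\|g_{A,\nu}-u\|_{L^2(\nu)}\le\theta$. Then $\int(1-u)\,d\nu\le1-\lambda(A)+\theta\le2\beta$. By the Cauchy inequality
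$$
\int(1-u)\,d|\nu_i-\tau_i|\le H(\nu_i,\tau_i)\Bigl(2\int(1-u)\,d(\nu_i+\tau_i)\Bigr)^{1/2}.
$$
The limit of the last factor is at most $\sqrt{8\beta}<1/C$. So for large $i$ the left-hand side is at most $d(\nu_i,\tau_i)$, whence
$$
\|u\cdot\nu_i-u\cdot\tau_i\|\ge2d(\nu_i,\tau_i)-d(\nu_i,\tau_i)>\delta .
$$
Lemma~\ref{l-energy}(ii), applied to $\nu_i$ and to $\tau_i$, gives
$$
\liminf_{i\to\infty}\|(\nu_i)_A-(\tau_i)_A\|\ge\delta-2\theta .
$$
Since $\theta$ is arbitrarily small, (\ref{e-down}) follows from (\ref{e-agree}).

Thus from any admissible pair with $D_\xi\le\beta$ we can pass to another admissible pair, increasing $D_\xi$ by at least $\delta/3$ and $\Delta$ by at most $2000C^2\delta^2$. Start with a pair of equal measures. After at most $3/\delta$ steps we reach a pair with $D_\xi>\beta$ and $d^2\le\Delta\le6000C^2\delta\le r^2$. This contradicts the choice of $r$.
\end{proof}

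Level sets of a Borel mapping need not admit a Borel selection. For level sets of small diameter there is the following substitute.

\begin{lemma}\label{l-center}
Let $N\subset\mathcal{P}(X)$ be a Borel set and let $F\colon N\to Y$ be a Borel mapping whose level sets have $d$-diameter at most $\delta$, where $\delta>0$. Then there is a Borel mapping $c\colon Y\to\mathcal{P}(X)$ such that $d(\mu,c(F(\mu)))\le2\delta$ for all $\mu\in N$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be a countable weakly dense set in $\mathcal{P}(X)$. For fixed $n$, the sets
$$
\{y\colon d_n(\sigma,\mu)\le2\delta\ \ \forall\,\mu\in F^{-1}(y)\},\quad\sigma\in\Sigma,
$$
have Souslin complements and cover $Y$. Theorem~C(a) gives a Borel mapping $c_n\colon Y\to\Sigma$ with $d_n(\mu,c_n(F(\mu)))\le2\delta$ on $N$. The space $\mathcal{P}(X)$ is compact, so by Theorem~C(c) a limit point $c(y)$ of the sequence $\{c_n(y)\}$ can be selected in a Borel way. Since $d_k\le d_n$ for $k\le n$, we have $d_k(\mu,c(F(\mu)))\le2\delta$ for every $k$.
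\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
(i)$\Rightarrow$(ii). Let $\xi$ be the given parametrization and let $C$ and $\beta$ be as in Lemma~\ref{l-gap}. The sets
$$
\{\mu\in M\colon D_\xi(\mu,\nu)\le\beta\ \hbox{for all $\nu\in M$ with }d(\mu,\nu)\le1/j\},\quad j\in\mathbb{N},
$$
have Souslin complements and cover $M$. By Theorem~C(a) they contain Borel sets $N_j$ covering $M$. Apply Lemma~\ref{l-gap} to each $N_j$ with $r=1/j$ and a sufficiently small $\delta<\varepsilon$.

(ii)$\Rightarrow$(iii). Let $N\subset M$ be a Borel set with a gap at $\delta<1/3$. The relation $d\le\delta$ is an equivalence relation on $N$. It is closed in $N\times N$ by the lower semicontinuity of $d$. Hence its classes are the level sets of a Borel mapping $F$. Take $c$ from Lemma~\ref{l-center}. Distinct points of the Souslin set $S_0=c(F(N))$ are at distance greater than $6\delta$.

There is a Borel set $S\supset S_0$ with the same property. Indeed, for a Souslin set $B$ let $B^*$ be the Souslin set of all measures at a distance in $(0,6\delta]$ from some point of $B$. By the separation theorem there is a Borel set $B_1\supset S_0$ disjoint from $S_0^*$. Then $B_1^*$ is disjoint from $S_0$, so there is a Borel set $B_2\supset S_0$ disjoint from $B_1^*$. Put $S=B_1\cap B_2$.

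For each $\mu\in M$ there is at most one measure $\sigma(\mu)\in S$ with $d(\mu,\sigma(\mu))<3\delta$. The graph of $\sigma$ is Borel. By the Luzin--Souslin theorem its domain $U$ is Borel and $\sigma$ is a Borel mapping. We extend it by a constant outside $U$. The function
$$
\varphi(\mu)=\max\bigl(3\delta-{\rm dist}_d(\mu,S),0\bigr)
$$
is Lipschitz with respect to $d$. It equals $3\delta-d(\mu,\sigma(\mu))$ on $U$ and vanishes elsewhere, so it is Borel. In addition, $N\subset U=\{\varphi>0\}$ and $\sigma$ is locally constant on $U$.

Carry out this construction for all sets of the covers corresponding to $\varepsilon=1/j$, $j\ge3$, and enumerate the resulting pairs as $(\varphi_n,\sigma_n)$. For every $\mu$ and $j$ there is $n$ with $\varphi_n(\mu)>0$ and $d(\mu,\sigma_n(\mu))<3/j$. Hence $\mu\ll m_\mu$.

(iii)$\Rightarrow$(i). The density $\varrho_\mu=d\mu/dm_\mu$ has a version Borel in $(\mu,x)$: take the limit of $\mu(w)/m_\mu(w)$ along the initial segments $w$ of $x$ when it exists and is finite, and $0$ otherwise. Let $\eta$ be any Borel parametrization of $\mathcal{P}(X)$. The functions
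$$
f_\mu(n,u)=2^{-n}\varphi_n(\mu)\,\varrho_\mu\bigl(\eta_{\sigma_n(\mu)}(u)\bigr)
$$
are probability densities on $\mathbb{N}\times[0,1]$ with respect to the product of the counting measure and $\lambda$. Let $(n_\mu(t),u_\mu(t))$ be the mappings given for them by Theorem~A, and set
$$
\xi_\mu(t)=\eta_{\sigma_n(\mu)}(u_\mu(t))\quad\hbox{if }n_\mu(t)=n .
$$
This mapping is jointly Borel. Its law is $\sum_n\kappa_{\mu,n}=\mu$, where
$$
\kappa_{\mu,n}=\varrho_\mu\cdot m_{\mu,n},\qquad m_{\mu,n}=2^{-n}\varphi_n(\mu)\sigma_n(\mu).
$$

Let $d(\mu_i,\mu)\to0$. Then $m_{\mu_i,n}\to m_{\mu,n}$ and $m_{\mu_i}\to m_\mu$ in variation. Fix $n$ and a probability measure $m$ dominating all these measures. Denote the densities of $\mu_i$, $m_{\mu_i,n}$, $m_{\mu_i}$ by $p_i$, $a_i$, $b_i$ and their limits in $L^1(m)$ by $p$, $a$, $b$. Then
$$
\|\kappa_{\mu_i,n}-\kappa_{\mu,n}\|\le\|p_i-p\|_{L^1(m)}+\int p\,\Bigl|\frac{a_i}{b_i}-\frac ab\Bigr|\,dm\to0,
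$$
because the ratios lie in $[0,1]$ and $b>0$ almost everywhere on $\{p>0\}$. If $\varphi_n(\mu)>0$, then $\sigma_n(\mu_i)=\sigma_n(\mu)$ for large $i$, and the left-hand side is then the $L^1$-distance between $f_{\mu_i}(n,\cdot)$ and $f_\mu(n,\cdot)$. Such indices $n$ carry all the mass of $f_\mu$, so $f_{\mu_i}\to f_\mu$ in $L^1$. Therefore,
$$
D_\xi(\mu_i,\mu)\le\|f_{\mu_i}-f_\mu\|_{L^1}+\sum_{n\colon\sigma_n(\mu_i)\ne\sigma_n(\mu)}\kappa_{\mu,n}(X)\to0 .
$$
Regularity was used only in the first implication.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-count}]
Each equivalence class is separable in the metric $d$, since it lies in a separable $L^1$-space. Measures from different classes are at distance $1$.

Suppose that the parametrization exists. By Theorem~\ref{t-main} the set $M$ is a disjoint union of Borel sets $M_n$ with gaps at $\delta_n<1$. By Theorem~C(d) the classes of the relation $d\le\delta_n$ on $M_n$ are the level sets of a Borel mapping $F_n$. Each level set consists of equivalent measures. Distinct level sets are at distance at least $10\delta_n$, so a separable set meets only countably many of them. Hence the mapping equal to $(n,F_n)$ on $M_n$, followed by a Borel injection into $Y$, shows that equivalence is essentially countable.

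Conversely, let $F\colon M\to Y$ be as in the definition of essential countability. We prove that $M$ is locally dominated.

First we find a Borel mapping $c\colon Y\to\mathcal{P}(X)$ such that
\begin{equation}\label{e-dom}
\mu\ll c(F(\mu))\quad\forall\,\mu\in M.
\end{equation}
Fix $j$ and join $\mu$ and $\nu$ if $F(\mu)=F(\nu)$ and $d(\mu,\nu)>1/j$. Suppose that for this graph there is a mapping $\phi$ as in Theorem~B. Then $F\circ\phi$ is invariant under $\Gamma$, hence constant on a comeager set by the topological zero-one law. The image of this set under $\phi$ lies in one equivalence class, so it is covered by countably many closed $d$-balls of radius $1/(2j)$. The preimage of one of them is a nonmeager Borel set without edges of $G_0$, which is impossible. Thus $M$ is a union of Borel sets $M_{j,k}$, $k\in\mathbb{N}$, on each of which the level sets of $F$ have diameter at most $1/j$. Lemma~\ref{l-center} gives the corresponding mappings $c_{j,k}$, and $c=\sum_{j,k}2^{-j-k}c_{j,k}$ satisfies (\ref{e-dom}).

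It remains to replace $F$ by locally constant mappings. Absolute continuity is a Borel relation, so
$$
\{(\nu,F(\mu))\colon\mu\in M,\ \nu\in\mathcal{P}(X),\ \nu\ll\mu\}
$$
is a Souslin set. Its sections are countable, because two measures from $M$ dominating the same $\nu$ are equivalent. By Theorem~C(b) it is covered by the graphs of Borel mappings $R_k\colon\mathcal{P}(X)\to Y$.

The space $P_\mu=\{\nu\in\mathcal{P}(X)\colon\nu\ll\mu\}$ with the metric $d$ is complete and separable and depends only on the class of $\mu$. Let $\{\psi_l\}$ be the sequence of all positive functions with rational values depending on finitely many digits, and let $T_l\mu$ be the normalization of $\psi_l\cdot\mu$. The mappings $T_l$ are Borel and continuous in variation, and $\{T_l\mu\}$ is dense in $P_\mu$. Denote by $B_l(\mu,s)$ the open ball in $P_\mu$ of radius $s$ centered at $T_l\mu$.

Let $\varphi_{k,l}(\mu)$ be the supremum of those $s\in(0,1]$ for which $R_k$ is constant on a comeager subset of $B_l(\mu,s)$, and let it be $0$ if there are none. If $\varphi_{k,l}(\mu)>0$, the constant is unique; denote it by $y_{k,l}(\mu)$. Otherwise put $y_{k,l}(\mu)=0$. For equivalent $\mu$ and $\mu'$, inclusions between balls show that
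$$
|\varphi_{k,l}(\mu)-\varphi_{k,l}(\mu')|\le d(T_l\mu,T_l\mu'),
$$
and that $y_{k,l}(\mu')=y_{k,l}(\mu)$ if the right-hand side is less than $\varphi_{k,l}(\mu)$. Next, the Borel sets $\{R_k=F(\mu)\}$ cover $P_\mu$. By Baire's theorem one of them is comeager in some ball. So for some $k$ and $l$ we have $\varphi_{k,l}(\mu)>0$ and $y_{k,l}(\mu)=F(\mu)$. In view of (\ref{e-dom}), the pairs $(\varphi_{k,l},c\circ y_{k,l})$ have all the required properties, provided that they are Borel.

This is checked by the usual induction for category quantifiers (cf. \cite[16.1]{Kech}). Consider the class of Borel sets $E\subset\mathcal{P}(X)$ such that, for all $l$ and all rational $s>0$, the set
$$
\{\mu\in M\colon E\hbox{ is comeager in }B_l(\mu,s)\}
$$
is Borel. It contains the closed sets, for which the condition means that $E$ contains all points $T_m\mu$ lying in the ball. It is closed under countable intersections. It is also closed under complements: the complement of $E$ is comeager in $B_l(\mu,s)$ exactly when $E$ is not comeager in any ball $B_m(\mu,s')$ with rational $s'>0$ and $d(T_m\mu,T_l\mu)+s'<s$. Hence this class contains all Borel sets. Applying this to the sets on which a given digit of $R_k$ has a given value, we see that $\varphi_{k,l}$ and $y_{k,l}$ are Borel.
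\end{proof}

\section{Gaussian measures depending on a parameter}

We consider Gaussian measures on $\mathbb{R}^\infty$, possibly degenerate, with arbitrary means and covariances. This includes the case of a separable Fr\'echet space, since such a space has a continuous linear injection into $\mathbb{R}^\infty$.

\begin{theorem}\label{t-gauss}
A Borel set $M$ of Gaussian measures has a Borel parametrization continuous in variation if and only if equivalence of measures on $M$ is essentially countable, and also if and only if $M$ is lacunary.
\end{theorem}
\begin{proof}
By the H\'ajek--Feldman theorem (see \cite[\S2.7]{B98}) two Gaussian measures are equivalent or mutually singular. By Theorems~\ref{t-main} and~\ref{t-count} it suffices to verify regularity. Dimension-free estimates of this kind are known (see \cite{DMR}); here is a short argument.

By martingale convergence it is enough to consider measures on $\mathbb{R}^n$, and we can assume that they are equivalent. Then $f=\log(d\nu/d\mu)$ is a polynomial of degree at most $2$ on their common support. By symmetry we can assume that $s:=\|f\|_{L^2(\mu)}\ge\|f\|_{L^2(\nu)}$. The inequality $(\sqrt p-\sqrt q)^2\le f^2\max(p,q)/4$ for the densities gives $H(\mu,\nu)\le\min(s,2)$. By hypercontractivity $\|f\|_{L^4(\mu)}\le3s$ (see \cite[Theorem~5.10]{J}). The Paley--Zygmund inequality for $f^2$ yields $\mu(|f|\ge s/2)\ge1/144$. Hence
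$$
2d(\mu,\nu)=\int|e^f-1|\,d\mu\ge\frac{1-e^{-s/2}}{144}\ge\frac{\min(s,2)}{576},
$$
so $H\le1152\,d$.
\end{proof}

Let $\gamma_a$ be the product of the normal distributions with means $a_n$ and variance $1$. The measures $\gamma_a$ and $\gamma_b$ are equivalent exactly when $a-b\in l^2$. In that case $d(\gamma_a,\gamma_b)=2\Phi(\|a-b\|_{l^2}/2)-1$, where $\Phi$ is the standard normal distribution function.

For example, the family of all $\gamma_a$ with $a\in\mathbb{Z}^\infty+l^2$ has a Borel parametrization continuous in variation: for $F$ one can take rounding of the coordinates to the nearest integers. This family is not dominated, and its equivalence classes are not the level sets of any Borel mapping into a Polish space. For linear families the answer is as follows.

\begin{corollary}\label{c-shift}
Let $L\supset l^2$ be a separable Fr\'echet space continuously embedded into $\mathbb{R}^\infty$. The family $\{\gamma_a\colon a\in L\}$ has a Borel parametrization continuous in variation if and only if $l^2$ is closed in $L$. In particular, there is none for $L=l^p$ with $2<p<\infty$, for $L=c_0$, and for $L=\mathbb{R}^\infty$.
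\end{corollary}
\begin{proof}
If $l^2$ is closed, the quotient mapping onto the Polish space $L/l^2$ shows that equivalence is essentially countable. Suppose that $l^2$ is not closed. Its embedding into $L$ is continuous by the closed graph theorem, so its norm is not continuous in the topology of $L$. Hence every convex neighborhood of zero in $L$ contains vectors of any prescribed $l^2$-norm. If $L$ is a countable union of Borel sets, then one of them, say $B$, is nonmeager. By the Pettis theorem \cite[9.9]{Kech} the set $B-B$ is a neighborhood of zero. So the distances between the measures $\gamma_a$ with $a\in B$ fill $(0,1)$, and the family is not lacunary.
\end{proof}

Finally, we return to general metric costs. Let $K_h(\mu,\nu)$ denote the infimum of the integrals of $h$ over all plans with marginals $\mu$ and $\nu$.

\begin{corollary}
Let $h$ be a bounded lower semicontinuous metric on a Polish space $X$. A Borel parametrization of $\mathcal{P}(X)$ such that
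$$
\int_0^1h(\xi_{\mu_i},\xi_\mu)\,d\lambda\to0\quad\hbox{whenever}\quad K_h(\mu_i,\mu)\to0
$$
exists if and only if the metric space $(X,h)$ is separable.
\end{corollary}
\begin{proof}
If $(X,h)$ is separable, the injection of $X$ into the completion of $(X,h)$ is Borel, because closed $h$-balls are closed in $X$. Hence it has a Borel left inverse. Convergence in $K_h$ implies weak convergence on the completion, and it remains to apply \cite[Theorem~6.1]{BM} there.

Otherwise there are $\varepsilon>0$ and an uncountable set with mutual $h$-distances greater than $\varepsilon$. Deleting countably many points, we can assume that it has no isolated points in the topology of $X$. Since $\{h>\varepsilon\}$ is open, the usual dyadic construction gives a Cantor set $X_0\subset X$ on which $h>\varepsilon$ off the diagonal. The restriction of $\xi$ to $\mathcal{P}(X_0)$ would be continuous in variation. As $X_0$ is Borel isomorphic to $\mathbb{R}^\infty$, this contradicts Corollary~\ref{c-shift}.
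\end{proof}

\begin{remark}
\rm
(i) Regularity cannot be omitted in Theorem~\ref{t-main}. For $a\in\mathbb{R}^\infty$ let $\mu_a$ be the uniform measure on $\prod_n[a_n,a_n+1)$. Let $\xi_a$ be the point of this cube congruent modulo $\mathbb{Z}^\infty$ to a fixed sequence of independent variables uniform on $[0,1)$. Then
$$
D_\xi(\mu_a,\mu_b)=d(\mu_a,\mu_b)=1-\prod_n\max(1-|a_n-b_n|,0),
$$
but the family is not lacunary, again by the Pettis theorem. For families that are not regular we have a necessary and sufficient condition only in the sense of Corollary~\ref{c-seq}.

(ii) Continuity in Theorem~\ref{t-gauss} cannot be replaced by uniform continuity. The family of all $\gamma_a$ with $a\in\bigcup_{k\ge2}\{k,k+1/k\}^\infty$ is discrete in variation, so all its parametrizations are continuous. If a Borel one were uniformly continuous, Lemma~\ref{l-gap} would apply to the whole family for all small $\delta$. But every nonmeager Borel set in $\{k,k+1/k\}^\infty$ contains two points differing in exactly one coordinate. For large $k$ we get a contradiction by taking $\delta$ equal to half the distance between the corresponding measures.
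\end{remark}

\end{document}
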